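# Open-Ended Investments and Indices of Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who invest round after round, choose when to retire, and care only about their final wealth and the date of retirement. Changes in wealth (or log wealth) per round are bounded, growth is feasible, and the market satisfies an aperiodicity condition. We show that, far from retirement, all agents with stationary preferences, finite values, and the same (not too large) aversion to timing risk evaluate bounded gambles by nearly the same utility function. This function is determined by the market and the attitude to timing risk, and not by the agents' utilities of wealth. As impatience vanishes, a single limit applies, and it extends to smooth nonstationary preferences that are bounded above. The gambles need not be small or continuous. In scale-invariant markets the patient limit is logarithmic and yields the Foster–Hart index. In translation-invariant markets, agents who are mildly averse to timing risk follow the Aumann–Serrano index.

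## 1 Introduction

We ask when agents with different utility functions rank gambles in the same way. Such agreement is what allows one index of risk to serve, for example, all the members of a pension fund. Heller and Schreiber (2020) find agreement over short-term investments whose returns evolve continuously, and observe that jumps destroy it. Only two moments matter in their limit, so their criterion cannot separate the index of Aumann and Serrano (2008) from that of Foster and Hart (2009). They close by asking how to choose among the indices that pass their test.

We obtain agreement over *all* bounded gambles by looking at a different situation: the agent is saving for retirement, is free to choose its date, and is still far from it. A gain or a loss then affects mainly when she retires. The rate at which wealth converts into time is set by the market, and her own utility of wealth drops out of her decisions. Unanimity then selects specific indices of risk, which depend on the whole distribution of the gamble.

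**Brief Description of the Model** In each round an agent either retires or takes an action, such as choosing a portfolio. Her opportunities may depend on her wealth and on a Markov regime. More wealth never hurts, changes in wealth (or log wealth) per round are bounded, and some rule makes wealth grow on average. We study *noisy* markets, which contain some randomness that no action removes. We also study *homogeneous* markets, whose opportunities are the same at all levels of wealth (or log wealth), under a nonlattice condition.

Agents maximize expected utility over final wealth and the retirement date. A *stationary* agent has an arbitrary nondecreasing valuation of wealth and a constant coefficient $r$ of aversion to timing risk. This covers a constant cost of delay and exponential discounting. We require that her value be finite and that $r$ not exceed a positive bound set by the market. A *smooth* agent may have nonstationary preferences, but her utility is bounded above. Neither kind needs a concave utility.

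**Summary of Results** Theorem 1 shows that each such market has, for each $r$, a utility function of its own. The induced utility of a stationary agent approaches it as her distance from retirement grows. The convergence is uniform over agents, and in noisy markets it is exponentially fast. The market's utility for $r=0$ is also the limit for stationary agents whose cost of delay or discount rate vanishes, and for each smooth agent as the length of a round goes to zero.

Theorem 2 applies this to the decision problems of Heller and Schreiber in homogeneous markets. When returns are proportional to wealth, patient agents act in the limit as logarithmic agents. They accept gambles according to the Foster–Hart index, allocate capital by the Kelly rule, and value investment opportunities by their maximal growth rate. When returns are additive, agents with small positive $r$ act in the limit as CARA agents, and they accept gambles according to the Aumann–Serrano index.

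**Related Literature and Contribution** Indices of risk have been derived from axioms (Aumann and Serrano, 2008; Shorrer, 2014; Hellman and Schreiber, 2018) and from the avoidance of bankruptcy (Foster and Hart, 2009). Hart (2011) obtains the Aumann–Serrano and Foster–Hart orders by requiring rejection to be uniform over wealth levels or over a class of utilities. In our setting both indices describe the limiting choices of each agent at her actual wealth, and the environment determines which one applies.

Turnpike theorems study long *fixed* horizons (see Guasoni et al., 2014, and the references there). They assume that utility resembles a power function at high wealth, and their limit depends on that power. This dependence underlies Samuelson's (1971) objection to the Kelly (1956) criterion. Our limit is free of it. Karatzas and Wang (2000) analyze portfolio choice with discretionary stopping in complete Itô markets.

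The closest results concern reaching a given goal quickly. Breiman (1961) shows that the Kelly rule minimizes the expected time up to a bounded loss. Kardaras and Platen (2010) extend this to Lévy markets with bounded jumps and, with time measured by market growth, to semimartingales. The rule is exactly optimal when the goal cannot be overshot (Heath et al., 1987; Kardaras and Platen, 2010). Aucamp (1977) obtains exact optimality when overshoot is rebated, and argues that otherwise the differences arise mainly near the goal. In general the optimal rule does not have the simple threshold form that Breiman conjectured (Hayes, 2011). For diffusions, Browne (1999) links discounted goal problems to power utility, and Liang et al. (2026) study general discount functions.

A bounded error in the time to a goal is of the same order as the entire effect of a gamble, so it does not determine how the gamble is evaluated. We need, and prove, a vanishing error. We do so for agents who choose their own stopping rules, and in markets where the limit need not have a closed form.

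The idea that wealth dynamics determine a utility function is due to Peters and Adamou (2018), who postulate that agents maximize a growth rate. Here a conclusion of this kind is derived from expected utility maximization with heterogeneous utilities. The proofs adapt classical tools: the maximum principle, Doeblin's minorization, and the Choquet–Deny argument of renewal theory (see Feller, 1971, for the last).

**Structure** Section 2 sets out the model. Section 3 treats two benchmark utilities. Section 4 contains the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Model

### 2.1 Markets

A *state* is a pair $x=(s,y)$. The *level* $s\in\mathbb R$ measures wealth $w$: we set $s=w$ in an *additive* market and $s=\log w$ in a *multiplicative* market. The *regime* $y$ belongs to a finite set $\mathcal Y$.

In each round the agent picks an action $a$ from a measurable space, and a shock $\omega$ is drawn. Shocks are i.i.d. across rounds. The state moves to $X'=(S',y')$, where $S'=F(s,y,a,\omega)$ and $y'=\Gamma(y,\omega)$ for measurable maps $F$ and $\Gamma$. We always assume:

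1. $F$ is nondecreasing in $s$, and each regime follows each regime with positive probability.
2. There is $B$ such that $|S'-s|\le B$.
3. There are $\mu>0$ and a measurable *growth rule* $a(x)$ under which $\mathbb E[S'-s]\ge\mu$ at every state.

The market is *noisy* if there are $\eta>0$, a nondegenerate compact interval $I$, and a regime $y_0$ such that, for every state, action, and Borel set $E$,
$$\mathbb P\,(S'-s\in E,\ y'=y_0)\ \ge\ \eta\,\mathrm{Leb}(E\cap I). \tag{1}$$
For example, in each round there may be a small chance that the change in level is a uniformly distributed expense, whatever the action. Subject to the assumptions above, returns, savings, and fees may vary freely with wealth and with the regime.

The market is *homogeneous* if it has one regime and $S'=s+\xi_a(\omega)$. The standard example is multiplicative. It consists of cash and finitely many assets with bounded i.i.d. returns, and a compact set of portfolio weights that keeps gross returns away from zero.

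### 2.2 Agents

A *plan* specifies actions as measurable functions of past shocks, together with an almost surely finite stopping time $\tau\ge0$ at which the agent retires. Her level at retirement is $S_\tau$. For $r\ne0$ let
$$H_r(z)=\frac{1-e^{-rz}}{r},\qquad \mathcal E_r[Z]=-\frac1r\log\mathbb E\,e^{-rZ}.$$
Let $H_0(z)=z$ and $\mathcal E_0=\mathbb E$, where an expectation is $-\infty$ if the negative part is not integrable.

A *stationary agent* is a pair $(v,r)$, where $v:\mathbb R\to[-\infty,\infty)$ is nondecreasing and not identically $-\infty$. Her utility from retiring at level $s$ after $n$ rounds is $H_r(v(s)-n)$. Her *value*, measured in rounds, is
$$V(x)=\sup_{\text{plans}}\ \mathcal E_r\,[\,v(S_\tau)-\tau\,].$$
We require $V$ to be finite. A sufficient condition is that $v^+(s)=o(s)$ as $s\to\infty$.

The case $r=0$ is utility $u(w)-cn$, with $v=u/c$. The case $r<0$ is, up to an affine transformation, discounted utility $\beta^nu(w)$ with $u>0$, where $r=\log\beta$ and $v=(\log u)/|r|$. Agents with $r>0$ dislike uncertainty about the date (see DeJarnette et al., 2020). A *goal agent* with goal $b$ has $v=0$ on $[b,\infty)$ and $v=-\infty$ elsewhere.

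A *smooth agent* has a utility $U(s,t)$ over the level and the calendar date $t\ge0$. We assume that $U$ is bounded above, strictly increasing in $s$, and continuously differentiable in $t$, with
$$0\le-\partial_tU\le\bar d,\qquad \lim_{s\to\infty,\ t\to0}\,-\partial_tU(s,t)=d>0 .$$
One example is a bounded, positive, increasing utility of wealth multiplied by the hyperbolic discount factor $1/(1+t)$. The plan is chosen at date zero. When a round has length $\varepsilon$, the agent's value is
$$V(x)=\frac1{\varepsilon d}\,\sup_{\text{plans}}\ \mathbb E\,U(S_\tau,\varepsilon\tau),$$
and we assign her $r=0$.

Suppose that an agent faces a risk that is independent of the market and is resolved before the next round. She evaluates it by her *induced utility* $w\mapsto H_r(V(s,y))$, where $s$ is the level of $w$.

### 2.3 Decision Functions

A *gamble* is a bounded random variable $g$, in dollars, with $\mathbb Eg>0$ and $\mathbb P(g<0)>0$. Its maximal loss is $\ell(g)=-\operatorname{ess\,inf}g$. We use the four decision functions of Heller and Schreiber (2020), for a nondecreasing utility $u$ and wealth $w$:

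1. *Acceptance/rejection:* $f_{AR}=1$ if $\mathbb Eu(w+g)\ge u(w)$, and $f_{AR}=0$ otherwise.
2. *Capital allocation:* $f_{CA}$ maximizes $\mathbb Eu(w+\alpha g)$ over $\alpha\ge0$.
3. *Optimal certainty equivalent:* $f_{CE}=u^{-1}\big(\sup_{\alpha\ge0}\mathbb Eu(w+\alpha g)\big)-w$.
4. *Risk premium:* $f_{RP}=u^{-1}\big(\mathbb Eu(w+g)\big)-w-\mathbb Eg$.

Induced utilities need not be continuous. We therefore set $u^{-1}(b)=\inf\{z:u(z)\ge b\}$, and let $f_{CA}$ be any limit point in $[0,\infty]$ of a maximizing sequence. In a multiplicative market a position is feasible only if $\alpha\ell(g)<w$. If $\ell(g)\ge w$, the gamble is rejected and $f_{RP}$ is not defined.

### 2.4 Risk Indices

The Foster–Hart index, in the extended form of Riedel and Hellmann (2015), is
$$R_{FH}(g)=\inf\{w>\ell(g):\mathbb E\log(1+g/w)\ge0\}.$$
The Aumann–Serrano index $R_{AS}(g)$ is the positive solution $R$ of $\mathbb Ee^{-g/R}=1$. Let also
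$$G_{\log}(g)=\max_{0\le\alpha\le1/\ell(g)}\mathbb E\log(1+\alpha g),\qquad G_{\exp}(g)=\max_{\alpha\ge0}\,\big(-\log\mathbb Ee^{-\alpha g}\big),$$
with maximizers $\alpha_{\log}(g)$ and $\alpha_{\exp}(g)$. The first maximum is Kelly's growth rate. The second is a monotone transformation of the generalized Sharpe ratio of Hodges (1998). The reciprocals of these four positive numbers serve as risk indices.

## 3 Logarithmic and CARA Utilities

### 3.1 Result

The following known formulas are our benchmark.

**Claim 1.** *Let $g$ be a gamble.*

1. *If $u(w)=\log w$, then $f_{CA}=w\,\alpha_{\log}(g)$ and $f_{CE}=w\,(e^{G_{\log}(g)}-1)$. The gamble is accepted if $w>R_{FH}(g)$ and rejected if $w<R_{FH}(g)$.*
2. *If $u(w)=-e^{-\rho w}$ with $\rho>0$, then $f_{CA}=\alpha_{\exp}(g)/\rho$ and $f_{CE}=G_{\exp}(g)/\rho$. The gamble is accepted if $1/\rho>R_{AS}(g)$ and rejected if $1/\rho<R_{AS}(g)$.*

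### 3.2 Discussion

Claim 1 gives agreement over all gambles, but only among agents with very special utilities. A long fixed horizon does not remove this restriction. In a homogeneous multiplicative market, final wealth is current wealth times a factor whose attainable distributions do not depend on current wealth. Hence an agent with power utility who must retire after exactly $n$ rounds has the same power as her induced utility, however large $n$ is. The next section shows that the freedom to choose the date changes this conclusion.

## 4 Open-Ended Investments

Throughout, $\bar r>0$ and $K\ge1$ are constants that depend only on the market. They are fixed in Appendix A.2.

### 4.1 The Market's Utility

For a function $V$ of the state, let
$$T_rV(x)=\sup_a\ \mathcal E_r[V(X')]-1 .$$
The equation
$$T_r\Phi=\Phi \tag{2}$$
says that, from every state, one round of optimal investment raises $\Phi$ by exactly one in certainty-equivalent terms. No utility of wealth appears in it.

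In a homogeneous market with $r\le\bar r$, let $\lambda_r$ be the smallest positive solution of
$$\sup_a\ \mathcal E_r[\lambda\xi_a]=1 . \tag{3}$$
Appendix A.2 shows that it exists. Then $\Phi(s)=\lambda_rs$ solves (2). We call the market *aperiodic at $r$* if, for $\lambda=\lambda_r$, the supremum in (3) is attained by some action whose step $\xi_a$ is not concentrated on a lattice $h\mathbb Z$. In the standard example with $r=0$, this holds if the log return of the Kelly portfolio has a density or takes two values with an irrational ratio.

### 4.2 Adapted Definitions

**Definition 1.** A stationary agent is *$M$-far from retirement at $s_0$* if $V(s,y)>v(s)$ for every $y$ and every $s$ with $|s-s_0|\le M$.

A sufficient condition is that $v(s+B)-v(s)>K$ for these $s$ (Lemma 2). That is, she is willing to wait more than $K$ rounds to raise her level by $B$.

**Definition 2.** A *long-term sequence with timing attitude $r$* is either

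1. a sequence of stationary agents $(v_k,r_k)$ with $r_k\le\bar r$ and $r_k\to r$, where agent $k$ is $M_k$-far from retirement at $0$ and $M_k\to\infty$; or
2. one smooth agent facing round lengths $\varepsilon_k\to0$, in which case $r=0$.

For example, let $u$ be any strictly increasing function. The agents $u(w)-c_kn$ with $c_k\downarrow0$ form a long-term sequence with $r=0$, provided their values are finite. The same holds for the agents $\beta_k^nu(w)$ with $u>0$ and $\beta_k\uparrow1$.

Write $V_k$ for the value of agent $k$, and $f^k(g)$ for the decision function $f$ evaluated at her induced utility.

**Definition 3.** An index $Q$ is *consistent* with $f$ over a class of long-term sequences if, for each sequence in the class, each wealth, and all gambles $g,g'$,
$$Q(g)>Q(g')\iff\lim_kf^k(g)<\lim_kf^k(g').$$
It is *weakly consistent* if $Q(g)>Q(g')$ implies $f^k(g)\le f^k(g')$ for all large $k$.

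### 4.3 Main Result

**Theorem 1.** *Fix $r\le\bar r$. Suppose that the market is noisy, or that it is homogeneous and aperiodic at $r$. Then (2) has a solution $\Phi_r$, which depends only on the market and on $r$, with the following properties.*

1. *For every long-term sequence with timing attitude $r$,*
$$V_k(x)-V_k(x')\ \longrightarrow\ \Phi_r(x)-\Phi_r(x')$$
*uniformly on bounded sets of states.*

2. *If the market is noisy, there are $C,c>0$, depending only on the market and on $r$, such that the following holds. If a stationary agent $(v,r')$ with $r'\le\bar r$ is $M$-far from retirement at $s_0$, with $M\ge1$, then*
$$\big|\,[V(x)-V(x')]-[\Phi_r(x)-\Phi_r(x')]\,\big|\ \le\ C\big(e^{-cM}+M|r'-r|\big)$$
*for all states $x,x'$ whose levels are within $M/2$ of $s_0$.*

3. *If the market is homogeneous and aperiodic at $r$, then $\Phi_r(s)=\lambda_rs$.*

*Sketch of proof (the full argument is in Appendix A.2).* Where an agent does not retire, her value satisfies (2), exactly or approximately. Her tastes therefore enter only through boundary conditions far above and far below her wealth. Consider the difference $D$ between the values of two agents. Since each can imitate the other, $D$ is nearly a supermartingale under one agent's behavior and nearly a submartingale under the other's, after a change of measure.

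The lower boundary has little influence, because waiting is costly and so an agent who waits must be moving upward. Thus the values of $D$ in any window of length $B$ nearly bound its values below that window. Aperiodicity spreads out the point at which higher levels are reached, which makes $D$ almost constant in some window. ∎

We call $H_r\circ\Phi_r$ the *market's utility*. Since Theorem 1 covers every sequence, the agreement it gives is uniform over stationary agents.

**Corollary 1.** *Under the assumptions of Theorem 1, let $X$ and $\tilde X$ be random states with bounded levels such that $\mathcal E_r[\Phi_r(X)]>\mathcal E_r[\Phi_r(\tilde X)]$. There are $M$ and $\delta>0$ such that $X$ is strictly preferred by every stationary agent $(v,r')$ with $r'\le\bar r$ and $|r'-r|<\delta$ who is $M$-far from retirement at $0$. If $r=0$, it is also strictly preferred by each smooth agent once her rounds are short enough.*

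Indeed, otherwise the dissenting agents would contain a long-term sequence that violates part 1.

*Remark 1 (on the meaning of the market's utility).* Let $t_b(x)$ be the least expected number of rounds needed to reach level $b$ from $x$. Applying Theorem 1 to goal agents gives
$$\Phi_0(x)-\Phi_0(x')=\lim_{b\to\infty}\,[\,t_b(x')-t_b(x)\,].$$
Patient agents thus measure a gamble by the expected time that it saves on the way to a distant goal, even if they have no such goal.

*Remark 2 (on portfolio choice).* The market's own actions are also lotteries over states. Take two stationary agents with the same $r\le\bar r$ in a noisy market, both $M$-far from retirement at the current level, with $M\ge\max\{1,2B\}$. An action that is optimal for one costs the other at most $2Ce^{-cM}$ rounds.

### 4.4 Consistent Indices in Homogeneous Markets

In a homogeneous market the market's utility is $H_r(\lambda_rs)$. It has constant relative risk aversion $1+r\lambda_r$ in the multiplicative case, and constant absolute risk aversion $r\lambda_r$ in the additive case.

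**Theorem 2.** *Consider a homogeneous market.*

1. *Suppose that it is multiplicative and aperiodic at $0$. Along every long-term sequence with $r=0$, the four decisions converge to those of an agent with logarithmic utility (for $f_{AR}$, provided $w\ne R_{FH}(g)$). Over these sequences, $R_{FH}$ is weakly consistent with $f_{AR}$, $1/\alpha_{\log}$ is consistent with $f_{CA}$, and $1/G_{\log}$ is consistent with $f_{CE}$.*

2. *Suppose that it is additive. Consider all long-term sequences whose timing attitude $r$ lies in $(0,\bar r]$ and is one at which the market is aperiodic. Along each, the four decisions converge to those of a CARA agent with $\rho=r\lambda_r$ (for $f_{AR}$, provided $1/\rho\ne R_{AS}(g)$). Over these sequences, $R_{AS}$ is weakly consistent with $f_{AR}$, $1/\alpha_{\exp}$ is consistent with $f_{CA}$, and $1/G_{\exp}$ is consistent with $f_{CE}$.*

In part 1 the agents may differ in wealth. In part 2 they may also differ in $r$. The roles of a risk-aversion index are played by $1/w$ and by $r\lambda_r$, respectively. Agreement on risk premia is narrower: their limits coincide among agents with the same wealth in part 1, and among agents with the same $r$ in part 2.

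*Remark 3 (on the relation to the short-term indices).* Let $g_t=mt\pm\sigma\sqrt t$ with equal probabilities, where $m,\sigma>0$. A second-order expansion shows that, as $t\to0$, both $R_{FH}$ and $R_{AS}$ tend to $\sigma^2/(2m)$. Both optimal allocations tend to $m/\sigma^2$, and both $G_{\log}/t$ and $G_{\exp}/t$ tend to $m^2/(2\sigma^2)$. On these gambles the two families reduce to the variance-to-mean and inverse Sharpe indices of Heller and Schreiber. Theorem 2 identifies circumstances in which each family is the unanimous extension to large gambles.

### 4.5 Periodic Markets and Different Timing Attitudes

Theorem 1 fails without aperiodicity. Consider the additive market in which wealth rises by exactly one in each round, and let $r=0$. Below her goal, the agent with goal $b$ has value $V(s)=\lfloor s-b\rfloor$. At wealth $3/4$, offer a gain of $1/2$ or a loss of $3/8$ with equal probabilities. For every integer $k\ge2$, the agent with goal $k$ strictly prefers to accept, and the agent with goal $k+1/2$ strictly prefers to reject.

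The dependence on $r$ cannot be removed either. For $r\ne0$, put $p=-r\lambda_r$. Equation (3) says that $e^{-r}$ is the supremum (if $p>0$) or the infimum (if $p<0$) of $\mathbb Ee^{p\xi_a}$ over actions. Hence $p$ determines $r$, and different timing attitudes give different market utilities. In an aperiodic homogeneous market, the attitude to timing risk is exactly the part of an agent's tastes that survives in the limit.

## 5 Conclusion

In the markets studied here, agents who choose their retirement date and are far from it come to share a utility function, provided that they share an attitude to timing risk or are patient. Their agreement extends to gambles with large jumps. It supplies an expected-utility foundation for the Foster–Hart and Aumann–Serrano indices that does not rest on a functional form for the utility of wealth.

The main restrictions are that market steps are bounded, which excludes exactly lognormal returns, and that wealth yields no utility before retirement. We have not proved a rate of convergence for homogeneous markets that are not noisy.

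## A Proofs

### A.1 Proof of Claim 1

The substitutions $\alpha=w\alpha'$ and $\alpha=\alpha'/\rho$ give the formulas for $f_{CA}$ and $f_{CE}$. The functions $\mathbb E\log(1+\alpha g)$ and $-\log\mathbb Ee^{-\alpha g}$ are strictly concave in $\alpha$, vanish at zero, and have slope $\mathbb Eg>0$ there. On its domain, each is therefore positive between zero and the reciprocal of the corresponding index, and negative beyond it. Evaluating them at $1/w$ and at $\rho$ gives the acceptance rules. ∎

### A.2 Proof of Theorem 1

We use the following standard properties of $\mathcal E_r$.

**Fact 1.** *The functional $\mathcal E_r$ is monotone, additive over independent summands, and nonincreasing in $r$. On bounded variables it is convex if $r\le0$ and concave if $r\ge0$. Its gradient at $Z$ is the probability measure with density proportional to $e^{-rZ}$. If $|Z|,|Z'|\le L$, then the mean of $Z'$ under this measure is $L^2$-Lipschitz in $r$, and so is $\mathcal E_r[Z]$.*

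For the last assertion, the derivative of the mean is minus a covariance, and $\mathcal E_r[Z]$ is the average of such means of $Z$ over parameters between $0$ and $r$.

**Lemma 1.** *There are $\theta>0$ and $K$ with the following property. Let $x=(s,y)$ and $x'=(s',y')$ satisfy $s'\le s+B$. Start at $x$, follow the growth rule, and let $\sigma$ be the first time at which the level is at least $s'$ and the regime is $y'$. Then $\mathbb Ee^{\theta\sigma}\le e^{\theta K}$.*

*Proof.* For $j\mu>B$, the Azuma–Hoeffding inequality gives
$$\mathbb P(S_j<s+B)\le\exp\big(-(j\mu-B)^2/(8jB^2)\big).$$
If $\sigma>2n$, then either $S_j<s+B$ for some $j\in(n,2n]$, or the regime differs from $y'$ at all these times. The probabilities of both events decay exponentially in $n$, uniformly in $x$ and $x'$. ∎

We enlarge $K$ so that $K\ge\max\{1,2B/\mu\}$, and set
$$\bar r=\min\{\theta,\ 1/(4K^2)\}.$$

In a homogeneous market with $r\le\bar r$, the left side of (3) is continuous in $\lambda$ and vanishes at zero. At $\lambda=2/\mu$ it is at least $2-\bar rK^2>1$, by Fact 1. Hence $\lambda_r$ exists and $\lambda_rB\le K$.

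Call a function $V$ of the state *$L$-regular* if it is nondecreasing in the level and $|V(x)-V(x')|\le L$ whenever the levels of $x$ and $x'$ differ by at most $B$.

**Lemma 2.** *The value of a stationary agent with $r\le\bar r$ is $K$-regular and satisfies $V=\max\{v,T_rV\}$.*

*Proof.* Applying a plan from a higher level in the same regime gives a weakly higher level on every path. Thus $V$ is nondecreasing in the level.

Let $x,x',\sigma$ be as in Lemma 1. From $x$, follow the growth rule until $\sigma$, and then follow a plan designed for $x'$. The resulting $v(S_\tau)-\tau$ is at least $Z-\sigma$, where $Z$ is that plan's outcome from $x'$ and is independent of $\sigma$. Since $\mathcal E_r[-\sigma]\ge\mathcal E_\theta[-\sigma]\ge-K$, we obtain $V(x)\ge V(x')-K$. This proves regularity. By iteration, it also shows that values are never $-\infty$, so goal agents have finite values.

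Consider a plan that does not retire at once and starts with action $a$. Conditional on the first shock, its remainder is a plan from $X'$. Its value is therefore at most $\mathcal E_r[V(X')]-1$, and so $V\le\max\{v,T_rV\}$.

Clearly $V\ge v$. To show that $V\ge T_rV$, fix an action. Take finite subsets of $[s-B,s+B]$ that contain $s-B$ and increase to a dense set containing every discontinuity point of the functions $V(\cdot,y')$ in this interval. Let $X'_j$ be $X'$ with its level rounded down to the $j$th subset. Then $V(X'_j)\to V(X')$ boundedly. After the first round the agent can follow a nearly optimal plan for $X'_j$, which involves only finitely many plans. Hence $V(x)\ge\mathcal E_r[V(X'_j)]-1$. Let $j\to\infty$. ∎

**Lemma 3.** *For each long-term sequence with timing attitude $r$ there is $L\ge K$, with $rL^2\le1/4$, such that every $V_k$ is $L$-regular and $T_rV_k-V_k\to0$ uniformly on bounded sets.*

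*Proof.* For stationary agents take $L=K$. By Lemma 2 and Fact 1,
$$|T_rV_k-V_k|\le K^2|r_k-r| \tag{4}$$
wherever $V_k>v_k$.

For a smooth agent, let $J(x,t)=\sup\mathbb EU(S_\tau,t+\varepsilon\tau)$ and $\bar U=\sup U$. All limits below are taken as $\varepsilon\to0$, uniformly over bounded sets of states. The arguments of Lemma 2, together with $\mathbb E\sigma\le K$, show that $J(\cdot,0)$ and $J(\cdot,\varepsilon)$ are $\varepsilon\bar dK$-regular and that
$$J(x,0)=\max\Big\{U(s,0),\ \sup_a\mathbb EJ(X',\varepsilon)\Big\}. \tag{5}$$
We may thus take $L=K\bar d/d$. For every $j$ we have $J(x,0)\ge U(s+jB,0)-j\varepsilon\bar dK$, so $J(x,0)\to\bar U$. Since $U(s,0)<\bar U$, the second term attains the maximum in (5) for small $\varepsilon$. It remains to prove that
$$J(x,0)-J(x,\varepsilon)=\varepsilon d+o(\varepsilon). \tag{6}$$

For each $\delta>0$, the utility $U$ is bounded away from $\bar U$ outside the set $\{s\ge1/\delta,\ t\le\delta\}$. For $s<1/\delta$ this follows from $U(s,t)\le U(1/\delta,0)$. For $t>\delta$, choose $s_1$ and $t_1\in(0,\delta]$ such that $-\partial_tU\ge d/2$ on $[s_1,\infty)\times[0,t_1]$. Then
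$$U(s,t)\le U(\max\{s,s_1\},t_1)\le\bar U-dt_1/2 .$$

Now take a plan that is $\varepsilon^2$-optimal for $J(x,0)$ or for $J(x,\varepsilon)$. In either case $\mathbb EU(S_\tau,\varepsilon\tau)\to\bar U$. Hence $S_\tau\to\infty$ and $\varepsilon\tau\to0$ in probability. Since $\partial_tU$ is bounded,
$$\mathbb E\big[U(S_\tau,\varepsilon\tau)-U(S_\tau,\varepsilon\tau+\varepsilon)\big]=\varepsilon d+o(\varepsilon).$$
The first choice of plan gives the upper bound in (6), and the second gives the lower bound. ∎

For the next three lemmas fix $r\le\bar r$ and $L\ge K$ with $rL^2\le1/4$. A *$\gamma$-solution* on an interval is an $L$-regular function $V$ such that $|T_rV-V|\le\gamma$ at all states with levels in that interval. Write $W_t=[t,t+B]\times\mathcal Y$, and write $\operatorname{osc}$ for supremum minus infimum. The positive constants $C,c$ may change from line to line. They depend only on $r$, $L$, and the constants in the assumptions on the market, so the lemmas apply equally to intervals centered at any level.

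**Lemma 4 (maximum principle).** *Let $V_1,V_2$ be $\gamma$-solutions on $[-M,M]$, with $M\ge1$, and let $D=V_2-V_1$. If $|t|\le M$ and the level of $x$ is in $[-M/2,t+B]$, then*
$$\inf_{W_t}D-\zeta\ \le\ D(x)\ \le\ \sup_{W_t}D+\zeta,\qquad \zeta=C(e^{-cM}+M\gamma).$$

*Proof.* Let $R=[-M-B,t+B]\times\mathcal Y$. Regularity gives $\operatorname{osc}_RV_i\le CM$, so we may assume that $\gamma<1/16$. We may also assume that $\gamma>0$, since the case $\gamma=0$ follows by taking limits. By symmetry it suffices to prove the lower bound.

*Step 1: a change of measure.* Fix a state $x$ with level in $[-M,M]$, and put $\Delta_i=V_i(X')-V_i(x)$. Then $|\Delta_i|\le L$. Choose an action with $\mathcal E_r[\Delta_1]\ge1-2\gamma$. For this action $\mathcal E_r[\Delta_2]\le1+\gamma$.

Let $\mathbb E_x^*$ be expectation under the gradient of $\mathcal E_r$ at $\Delta_1$ if $r\le0$, and at $\Delta_2$ if $r>0$. The density of this measure is at least $e^{-2|r|L}$. Convexity in the first case, and concavity in the second, give
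$$\mathbb E^*_x[D(X')]-D(x)=\mathbb E_x^*[\Delta_2-\Delta_1]\le\mathcal E_r[\Delta_2]-\mathcal E_r[\Delta_1]\le3\gamma. \tag{7}$$
If $r\le0$, convexity also gives $\mathbb E^*_x[\Delta_1]\ge\mathcal E_r[\Delta_1]$. If $r>0$, Fact 1 gives $\mathbb E_x^*[\Delta_1]\ge\mathbb E\Delta_1-rL^2\ge\mathcal E_r[\Delta_1]-1/4$. In both cases,
$$\mathbb E^*_x[\Delta_1]\ge1/2. \tag{8}$$

*Step 2: a barrier.* Let $m(s)=\max_yV_1(s,y)$. By (8), $m(s+B)\ge m(s)+1/2$ for $|s|\le M$. Put $\kappa=1/(4L^2)$ and
$$Z(x)=\exp\big(-\kappa\,[V_1(x)-m(-M)]\big).$$
Then $Z\ge1$ at levels below $-M$. Since $V_1(s,y)\ge m(s)-L$, we also have $Z\le Ce^{-cM}$ at levels of at least $-M/2$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with (8), shows that at levels in $[-M,M]$,
$$\mathbb E^*_x[Z(X')]\le(1-\kappa/2+\kappa^2L^2)\,Z(x)\le Z(x). \tag{9}$$

*Step 3: comparison.* Let $D_0=D-8\gamma V_1$, let $A=\operatorname{osc}_RD_0\le CM$, and let $\Psi=D_0+AZ$. If the level of $x$ is in $[-M,t)$, then $X'\in R$, and (7)–(9) give
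$$\Psi(x)\ \ge\ \mathbb E^*_x[\Psi(X')]+\gamma\ \ge\ \inf_R\Psi+\gamma .$$
Thus $\inf_R\Psi$ equals the infimum over the rest of $R$, which consists of $W_t$ and the states below level $-M$. On $W_t$ we have $\Psi\ge\inf_{W_t}D_0$. Below level $-M$ we have $\Psi\ge D_0+A\ge\sup_RD_0$. Hence $\Psi\ge\inf_{W_t}D_0$ throughout $R$, and so
$$D(x)\ \ge\ \inf_{W_t}D-8\gamma\operatorname{osc}_RV_1-AZ(x).$$
At levels of at least $-M/2$, the two error terms sum to at most $CM\gamma+CMe^{-cM}$. Decreasing $c$ absorbs the factor $M$ in the second term. ∎

**Lemma 5.** *In the setting of Lemma 4, suppose that the market is noisy. Then the oscillation of $D$ on $[-M/2,M/2]\times\mathcal Y$ is at most $C(e^{-cM}+M\gamma)$.*

*Proof.* As before, we may assume that $0<\gamma<1/16$. By adjusting $C$, we may also assume that $M$ is large.

Condition (1) implies $I\subseteq[-B,B]$ and $\eta|I|\le1$. Fix $N\ge2$ with $N|I|>B+1$. The $N$-fold convolution $\mathbf 1_I^{*N}$ is continuous, and it is positive on an open interval of length $N|I|$. It is therefore bounded away from zero on some interval $[p,p+B+1]$.

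Let $M/2\le t\le M-(N+1)B$. Let $b$ and $b'$ be the infimum and supremum of $D$ over the states with levels in $[t-NB,t+(N+1)B]$. Put $\eta_1=\eta e^{-2|r|L}$. If $s$ lies at least $B$ inside this range, then (1) and (7) give
$$D(s,y)-b\ \ge\ \eta_1\int_I\big(D(s+z,y_0)-b\big)\,dz-3\gamma .$$
Iterate this $N$ times, starting from a state $x=(s,y)\in W_t$. For each such state, the interval $s+[p,p+B+1]$ contains the unit interval $I_t=[t+B+p,\,t+B+p+1]$. Hence there is $\delta\in(0,1)$, independent of $t$, $M$, and the solutions, such that
$$D(x)-b\ \ge\ \delta\int_{I_t}\big(D(z,y_0)-b\big)\,dz-3N\gamma .$$
Exchanging $V_1$ and $V_2$ gives, for $x'\in W_t$,
$$b'-D(x')\ \ge\ \delta\int_{I_t}\big(b'-D(z,y_0)\big)\,dz-3N\gamma .$$
Adding the two inequalities yields $\operatorname{osc}_{W_t}D\le(1-\delta)(b'-b)+6N\gamma$.

Let $O(t)$ be the oscillation of $D$ on $[-M/2,t+B]\times\mathcal Y$. Since $b'-b\le O(t+NB)$, Lemma 4 gives
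$$O(t)\le(1-\delta)\,O(t+NB)+6N\gamma+2\zeta .$$
Starting at $t=M/2$, this can be iterated at least $M/(2NB)-2$ times, and the last oscillation that appears is at most $CM$. Therefore $O(M/2)\le CMe^{-cM}+(6N\gamma+2\zeta)/\delta$, which proves the lemma. ∎

**Lemma 6.** *Suppose that the market is homogeneous and aperiodic at $r$. If the functions $V_k$ are $L$-regular and $T_rV_k-V_k\to0$ uniformly on bounded sets, then $V_k(s)-V_k(0)\to\lambda_rs$ uniformly on bounded sets.*

*Proof.* Write $\lambda=\lambda_r$ and normalize $V_k(0)=0$. By Helly's selection theorem, every subsequence has a further subsequence that converges pointwise to a nondecreasing function $V$. Monotone functions that converge pointwise to a continuous function converge uniformly on bounded sets. It therefore suffices to show that $D(s)=V(s)-\lambda s$ is constant.

*Step 1: properties of the limit.* Monotonicity gives
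$$D(s+z)\ge D(s)-\lambda z\qquad(z\ge0), \tag{10}$$
and the same holds for $D_k(s)=V_k(s)-\lambda s$. By (10), the infimum and supremum of $D_k$ over $W_t$ are within $\lambda h$ of those over a finite grid of mesh $h$ that contains both endpoints. Thus $\liminf_k\inf_{W_t}D_k\ge\inf_{W_t}D$ and $\limsup_k\sup_{W_t}D_k\le\sup_{W_t}D$.

Apply Lemma 4 to $V_k$ and the exact solution $\lambda s$. Letting first $k$ and then $M$ tend to infinity gives
$$\inf_{W_t}D\ \le\ D(s)\ \le\ \sup_{W_t}D\qquad(s\le t). \tag{11}$$
Since $\operatorname{osc}_{W_t}D\le2L$ for all $t$, the function $D$ is bounded. Let $b=\inf D$. By (11), $\inf_{W_t}D\to b$ as $t\to\infty$.

Let $\xi$ be a nonlattice step that attains the supremum in (3). Bounded convergence gives $V(s)\ge\mathcal E_r[V(s+\xi)]-1$. Let $\tilde{\mathbb P}$ have density proportional to $e^{-r\lambda\xi}$. Since $\mathcal E_r[\lambda\xi]=1$, the last inequality says that the nonnegative function $\varphi=H_r(D-b)$ satisfies $\varphi(s)\ge\tilde{\mathbb E}\varphi(s+\xi)$. Hence, for i.i.d. copies under $\tilde{\mathbb P}$,
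$$\varphi(s)\ \ge\ \tilde{\mathbb E}\,\varphi(s+\xi_1+\dots+\xi_n)\qquad(n\ge1). \tag{12}$$

*Step 2: sums of steps become dense.* Let $\Sigma$ be the set of finite sums of points in the support of $\xi$, and fix $\delta>0$. Since $\xi$ is nonlattice, the group $\Sigma-\Sigma$ is dense. So there are $p,q\in\Sigma$ with $0<q-p<\delta$. The support contains a positive point, and by adding a multiple of it we may take $p>0$.

The points $jp+i(q-p)$ with $j\ge1$ and $0\le i\le j$ belong to $\Sigma$. Once $j(q-p)\ge p$, they leave no gaps of length $\delta$ (this is the argument in Feller, 1971, Section V.4a). Consequently there are $z_0>0$ and a finite set $\Sigma_0\subseteq\Sigma$ that meets $[z+\delta,z+2\delta]$ for every $z\in[z_0,z_0+B]$.

Choose $\pi>0$ such that, for each point of $\Sigma_0$, some sum $\xi_1+\dots+\xi_n$ falls within $\delta$ of that point with $\tilde{\mathbb P}$-probability at least $\pi$.

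*Step 3: conclusion.* By Step 1 there are arbitrarily large $s$ with $\varphi(s)\le\pi H_r(\delta)$. Fix such an $s$, and let $z\in[z_0,z_0+B]$. By (12) and Step 2, some $z'\in[z,z+3\delta]$ satisfies $\varphi(s+z')\le H_r(\delta)$, that is, $D(s+z')\le b+\delta$. By (10),
$$D(s+z)\le b+(1+3\lambda)\delta .$$
This bounds $D$ on the whole window $W_{s+z_0}$, and by (11) it bounds $D$ everywhere to the left of that window. Since $s$ can be arbitrarily large and $\delta$ arbitrarily small, $D\equiv b$. ∎

We can now prove the theorem.

*Noisy markets.* Let $V^j$ be the value of the goal agent with goal $j\in\mathbb N$ and parameter $r$. By Lemma 2, it is a $0$-solution on $[-M,M]$ whenever $j>M$, with $L=K$. By Lemma 5, the functions $V^j-V^j(0,y_0)$ are uniformly Cauchy on bounded sets. Their limit $\Phi_r$ is $K$-regular. It solves (2), because $T_r$ preserves uniform convergence on bounded sets.

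Part 2 follows from Lemma 5, centered at $s_0$ and applied to $V$ and $\Phi_r$, with $\gamma=K^2|r'-r|$ as in (4). For part 1, Lemmas 3 and 5 show that, for each fixed $M\ge1$,
$$\limsup_k\ \operatorname{osc}_{[-M/2,M/2]\times\mathcal Y}\,(V_k-\Phi_r)\le Ce^{-cM}.$$
Let $M\to\infty$.

*Aperiodic homogeneous markets.* Take $\Phi_r(s)=\lambda_rs$. Parts 1 and 3 follow from Lemmas 3 and 6. If the market is also noisy, the two definitions of $\Phi_r$ agree, by part 1 applied to goal agents. ∎

### A.3 Proof of Theorem 2

Normalize the induced utilities as $u_k(w)=H_{r_k}(V_k(s)-V_k(0))$, where $s$ is the level of $w$. This is a positive affine transformation, so it changes no decision. By Theorem 1, the nondecreasing functions $u_k$ converge uniformly on compact sets of wealth levels. The limit is $u(w)=\lambda_0\log w$ in part 1, and $u(w)=(1-e^{-\rho w})/r$ in part 2.

Since $u$ is continuous and strictly increasing, $u_k^{-1}(b_k)\to u^{-1}(b)$ whenever $b_k\to b$ and $b$ lies in the range of $u$. Let
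$$P_k(\alpha)=\mathbb Eu_k(w+\alpha g),\qquad P(\alpha)=\mathbb Eu(w+\alpha g).$$
Then $P_k\to P$ uniformly on compact sets of feasible positions. Taking $\alpha=1$, when it is feasible, proves the convergence of $f_{RP}$. It also proves the convergence of $f_{AR}$ away from the threshold, where the preference in Claim 1 is strict. An infeasible gamble is rejected by all agents.

For the other two decisions we must control the end of the feasible set.

In part 1, $P$ extends continuously to $[0,w/\ell(g)]$, with values in $[-\infty,\infty)$, and has a unique maximizer there. If feasible positions $\alpha_k$ converge to $\alpha$, then for each $\delta>0$,
$$\limsup_kP_k(\alpha_k)\le\lim_k\mathbb Eu_k\big(\max\{w+\alpha_kg,\delta\}\big)=\mathbb Eu\big(\max\{w+\alpha g,\delta\}\big).$$
The right side decreases to $P(\alpha)$ as $\delta\downarrow0$.

In part 2, we have $u_k\le1/r_k$ for large $k$. Choose $\delta>0$ with $\mathbb P(g\le-\delta)>0$. Then
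$$\limsup_k\ \sup_{\alpha\ge A}P_k(\alpha)\ \le\ \mathbb P(g\le-\delta)\,u(w-A\delta)+1/r,$$
which tends to $-\infty$ as $A\to\infty$. Nearly optimal positions therefore lie in a fixed compact interval for all large $k$.

In both parts it follows that $\sup P_k\to\max P$, and that any positions $\alpha_k$ with $\sup P_k-P_k(\alpha_k)\to0$ converge to the unique maximizer of $P$. By the definition of $f_{CA}$, such positions can be chosen within $1/k$ of $f^k_{CA}$. Hence $f^k_{CA}$ and $f^k_{CE}$ converge to the decisions of $u$. The formulas of Claim 1 now give the consistency statements.

Finally, suppose in part 1 that $R_{FH}(g)>R_{FH}(g')$. Either $w>R_{FH}(g')$, and $g'$ is eventually accepted, or $w<R_{FH}(g)$, and $g$ is eventually rejected. In both cases $f^k_{AR}(g)\le f^k_{AR}(g')$ for large $k$. The same argument, with $1/\rho$ and $R_{AS}$ in place of $w$ and $R_{FH}$, applies in part 2. ∎
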